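# Minimax-Optimal MMD Estimators for Simulation-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator runs are needed to estimate the maximum mean discrepancy (MMD) between a smooth simulator and a data distribution. For a simulator with $r$ inputs and $s$ bounded derivatives, and a kernel of Sobolev smoothness $s_k$, the optimally-weighted estimator in Naslidnyk (2026) has error $O(N^{-\min(s,s_k)/r})$ after $N$ runs, provided $s,s_k>r/2$. We obtain the rate $N^{-s/r-1/2}$ without either restriction, and prove that no estimator does better. The result covers the Gaussian kernel, every Matérn kernel on data of dimension $d\ge2$, and every Sobolev kernel when $d\ge4$. For all remaining Sobolev kernels, we improve the earlier rate by a factor of at least $N^{-1/4}$.

## 1 Introduction

Many likelihood-free methods fit a model by repeatedly estimating the MMD between simulated and observed data. When the simulator is expensive, their cost is set by the number of runs each estimate needs. Bharti et al. (2023) and Naslidnyk (2026, Chapter 3) reduce this number by giving the simulated points Bayesian quadrature weights. The rate in their main theorem is limited by the rougher of the simulator and the kernel, because they approximate the composition of the two.

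This limit can be removed, since only the simulator is unknown. We approximate the simulator by a surrogate and correct the surrogate with randomly chosen runs. For smooth kernels, it suffices to plug the corrected distribution into the MMD. For rough kernels, including the Laplace kernel, we prove that every plug-in estimator is suboptimal, and we give two direct estimators of the squared MMD instead. As an example, take $r=d=2$, $s=4$ and the Laplace kernel. The rate improves from $N^{-3/4}$ to the optimal $N^{-5/2}$.

## 2 Simulation-Based Inference with the MMD

A simulator consists of a base measure $\mathbb U$ on $\mathcal U\subset\mathbb R^r$ and a generator $G_\theta:\mathcal U\to\mathcal X\subseteq\mathbb R^d$. Its output has law $\mathbb P_\theta=G_\theta\#\mathbb U$. Let $k$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and write $\mu_{\mathbb P}=\int k(x,\cdot)\,\mathbb P(\mathrm dx)$. Given a distribution $\mathbb Q$ on $\mathcal X$, usually the empirical measure of the data, the target is
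$$D=\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)=\|\mu_{\mathbb P_\theta}-\mu_{\mathbb Q}\|_{\mathcal H_k}.$$

We call $k$ a Sobolev kernel of smoothness $s_k>d/2$ if $\mathcal H_k=\mathcal W^{s_k,2}(\mathcal X)$ with equivalent norms, and we set $\nu=s_k-d/2$. The Matérn kernel of order $\nu$ is an example. An estimator with *budget* $N$ evaluates $G_\theta$ at no more than $N$ points, which may be chosen randomly and adaptively. We write $\|Z\|_{\rm rms}=(\mathbb EZ^2)^{1/2}$.

**Sample complexity of MMD estimators.** With independent samples from $\mathbb P_\theta$ alone, the minimax rate is $N^{-1/2}$ (Tolstikhin et al., 2017; Cribeiro-Ramallo et al., 2026). Choosing the inputs gives faster rates. Niu et al. (2023) obtain $N^{-1+\varepsilon}$ by randomised quasi-Monte Carlo, for smooth kernels and generators with mixed derivatives. The result we improve is the following, with Assumptions A1–A3 as stated in Section 4.

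**Theorem 1** (Bharti et al., 2023; Naslidnyk, 2026, Section 3.3). *Assume A1–A3 and $r/2<s_c\le\min(s,s_k)$. Let $u_{1:N}$ be distinct points with fill distance $\sup_{u\in\mathcal U}\min_n|u-u_n|=O(N^{-1/r})$. Let $\mathbb P^w_{\theta,N}=\sum_nw_n\delta_{G_\theta(u_n)}$, with the Bayesian quadrature weights of a Sobolev kernel of smoothness $s_c$ on $\mathcal U$. Then*
$$|\mathrm{MMD}_k(\mathbb P^w_{\theta,N},\mathbb Q)-D|=O(N^{-s_c/r}).$$

**Other related work.** Correcting an approximation by Monte Carlo is due to Bakhvalov (1959), who proved that $N^{-s/r-1/2}$ is optimal for integrating $C^s$ functions. His method, applied to $u\mapsto k(G_\theta(u),\cdot)$, is still limited by the smoothness of $k$. Blanchet et al. (2023) place the surrogate inside a smooth nonlinearity to estimate moments, and Baptista et al. (2023, Theorem 3.2) bound the MMD between pushforwards for locally Lipschitz feature maps.

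When $x\mapsto k(x,\cdot)$ is Lipschitz, as for the Gaussian kernel or for $\nu>1$, our upper bounds are a direct extension of these ideas. The main new work concerns rougher kernels, and a lower bound that holds for every $\mathbb Q$.

We also draw on several existing techniques. Sample splitting for the squared MMD appears in Kim and Ramdas (2024), and smoothness thresholds involving $d/4$ are familiar for quadratic functionals (Bickel and Ritov, 1988). Our second estimator combines multilevel sampling (Heinrich and Sindambiwe, 1999; Giles and Haji-Ali, 2019) with thresholding (Cai and Low, 2005). Loeper (2006) used density bounds to control a negative Sobolev norm by a displacement.

## 3 Surrogate-Based Estimators

We fix $\theta$ and write $G=G_\theta$ and $\mathbb P=\mathbb P_\theta$. Both estimators spend half of the budget on points with fill distance $O(N^{-1/r})$. Local polynomial interpolation (Lemma 1) then gives a surrogate $\hat G:\mathcal U\to\mathcal X$ with
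$$\sup_{u\in\mathcal U}|G(u)-\hat G(u)|\le\epsilon:=C_0N^{-s/r}.\tag{1}$$
We take $N$ large enough that $\epsilon\le1/2$. Integrals against $\hat{\mathbb P}=\hat G\#\mathbb U$ need no further simulator runs. Each estimator below forms an estimate $\hat T$ of $D^2$ and returns $\hat D=\max(\hat T,0)^{1/2}$.

**The cross estimator.** Draw $n=\lfloor N/4\rfloor$ independent points $u_i\sim\mathbb U$ and form the signed measure
$$\hat{\mathbb P}_1=\hat{\mathbb P}+\frac1n\sum_{i=1}^n\big(\delta_{G(u_i)}-\delta_{\hat G(u_i)}\big).$$
With an independent copy $\hat{\mathbb P}_2$, set
$$\hat T_{\rm cr}=\iint k(x,y)\,(\hat{\mathbb P}_1-\mathbb Q)(\mathrm dx)\,(\hat{\mathbb P}_2-\mathbb Q)(\mathrm dy).$$
This is unbiased for $D^2$.

**The localised estimator.** For rough kernels in low dimension, $\hat T_{\rm cr}$ accumulates noise from many small regions of $\mathcal X$. Our second estimator examines a random selection of these regions closely. It uses the following representation of a Matérn kernel with lengthscale $l$, verified in Lemma 3:
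$$k(x,y)=\langle\Phi(x),\Phi(y)\rangle_{L^2(\Lambda)},\qquad\Phi(x)(\rho,z)=e^{-|x-z|^2/(2\rho^2)}.\tag{2}$$
Here $\Lambda(\mathrm d\rho,\mathrm dz)=c_k\rho^{2\nu-d-1}e^{-\lambda^2\rho^2}\mathrm d\rho\,\mathrm dz$ on $(0,\infty)\times\mathbb R^d$, with $\lambda=\sqrt{2\nu}/l$ and a constant $c_k>0$.

Fix a power of two $R$ such that $G$ and $\hat G$ take values in $[1-R,R-1]^d$, and define $J\ge1$ by $2^{-J}\le\epsilon<2^{1-J}$. We partition $(0,\infty)\times\mathbb R^d$ into *blocks* $\alpha$.

- For $1\le j\le J$, divide $[-R,R)^d$ into $K_j=(2^{j+1}R)^d$ cubes of side $2^{-j}$. The family $\mathcal A_j$ consists of the products of $(2^{-j},2^{1-j}]$ with these cubes. For $j=J$, we use $(0,2^{1-J}]$ instead. A block whose cube has centre $z_\alpha$ has weight function $W_\alpha(x)=(1+2^j|x-z_\alpha|)^{-d-1}$.
- The rest of the space is the single block of $\mathcal A_0$, with $K_0=1$ and $W_\alpha\equiv1$.

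Let $\Phi_\alpha(x)$ be the restriction of $\Phi(x)$ to $\alpha$, and put
$$\beta_\alpha=\int\Phi_\alpha\,\mathrm d(\mathbb P-\mathbb Q),\qquad\beta^0_\alpha=\int\Phi_\alpha\,\mathrm d(\hat{\mathbb P}-\mathbb Q),\qquad T_j=\sum_{\alpha\in\mathcal A_j}\|\beta_\alpha\|^2.$$
Then $D^2=\sum_{j=0}^JT_j$, and the $\beta_\alpha^0$ are known. Let $w_\alpha=\int W_\alpha\,\mathrm d\hat{\mathbb P}$. A *probe* of $\alpha$ draws $u$ from $W_\alpha(\hat G(u))\,\mathbb U(\mathrm du)/w_\alpha$ and returns
$$Y=\beta^0_\alpha+w_\alpha\,\frac{\Phi_\alpha(G(u))-\Phi_\alpha(\hat G(u))}{W_\alpha(\hat G(u))}.\tag{3}$$
A probe costs one run and has mean $\beta_\alpha$.

To estimate $T_j$, write $K=K_j=2^I$, and take
$$\sigma=\sigma_j=C_1\epsilon\,2^{j(1-s_k)},\qquad n=n_j=c_1N/(j+1)^3,$$
with constants fixed in Section A.3. For $0\le i\le I$, let
$$q_i=2^{-i}K,\qquad m_i=\lfloor n/q_i\rfloor,\qquad\tau_i^2=2^{1-i}\sigma^2/n,\qquad L=2\sqrt{\log(2K)}.$$
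Let $\bar Y_{\alpha,i}$ be the average of $m_i$ probes of $\alpha$, or $\beta^0_\alpha$ if $m_i=0$, and let $Z_{\alpha,i}=(\|\bar Y_{\alpha,i}\|-L\tau_i)_+^2$. With independent blocks $\alpha_{ia}$ uniform on $\mathcal A_j$, and fresh probes for every occurrence of $Z$, set
$$\hat T_j=\sum_{\alpha\in\mathcal A_j}Z_{\alpha,0}+\sum_{i=1}^I2^i\sum_{a=1}^{q_i}\big(Z_{\alpha_{ia},i}-Z_{\alpha_{ia},i-1}\big).\tag{4}$$
Finally, $\hat T_{\rm loc}=\sum_{j=0}^J\hat T_j$.

## 4 Theoretical Guarantees

**Sample complexity.** We use the assumptions of Theorem 1, without the conditions $s>r/2$ and $s_k>r/2$.

**Assumption A1.** *The set $\mathcal U$ is bounded, open and convex. Either $\mathcal X$ has the same properties or $\mathcal X=\mathbb R^d$. The measure $\mathbb U$ has a density bounded above and away from zero, and $\mathbb P_\theta$ has a density bounded by $B$.*

**Assumption A2.** *For an integer $s\ge1$, the partial derivatives of $G_\theta$ of orders $0,\dots,s$ exist and are bounded by $A$.*

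**Assumption A3.** *The kernel $k$ is a Sobolev kernel of smoothness $s_k>d/2$, or a Gaussian kernel, for which we set $s_k=\infty$.*

Let $\mathcal G$ be the class of generators satisfying A1 and A2. These assumptions force $d\le r$. Estimators may use $\mathbb U$, $\mathbb Q$, $k$, $s$, $A$ and $B$. Define
$$a_N=N^{-\frac12-\frac sr\min(s_k,\,1)},\qquad b_N=N^{-\frac12-\frac sr\min(s_k-d/4,\,1)},$$
where $b_N$ carries an extra factor $\sqrt{\log N}$ if $s_k=1+d/4$.

**Theorem 2.** *Under A1–A3, there are $C$ and $N_0$ such that the following hold for all $N\ge N_0$, all $G\in\mathcal G$ and all distributions $\mathbb Q$.*

*(a) The cross estimator has budget $N$, and*
$$\|\hat D_{\rm cr}-D\|_{\rm rms}\le C\min\Big\{b_N,\ a_N\Big(1+\frac1{D\sqrt N}\Big)\Big\}.$$
*In particular, its error is $O(N^{-s/r-1/2})$ if $s_k>1+d/4$, and also if $s_k\ge1$ and $D\ge N^{-1/2}$.*

*(b) If $k$ is a Matérn kernel, the localised estimator has budget $N$, and*
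$$\|\hat D_{\rm loc}-D\|_{\rm rms}\le\begin{cases}CN^{-s/r-1/2}&\text{if }s_k>1,\\ Ca_N\log^3N&\text{if }s_k\le1.\end{cases}$$

The proofs are in Sections A.2 and A.3. Since $s_k>d/2$, the condition $s_k>1$ is automatic for $d\ge2$, and $s_k>1+d/4$ is automatic for $d\ge4$. Moreover, $s\ge1$ and $d\le r$ give $b_N=O(N^{-1/4-\min(s,s_k)/r})$. Part (a) therefore improves the rate of Theorem 1 in every case that theorem covers. To match the sampling error $M^{-1/2}$ of $M$ observations, the rate $N^{-s/r-1/2}$ requires of order $M^{r/(2s+r)}$ runs, compared with $M^{r/(2s_c)}$.

Part of the gain needs no randomisation, and is available from the very runs used in Theorem 1.

**Theorem 3.** *Assume A1–A3, and let $\hat G$ be the surrogate built from any $N$ points with fill distance $O(N^{-1/r})$. Then, uniformly over $G\in\mathcal G$ and $\mathbb Q$,*
$$|\mathrm{MMD}_k(\hat G\#\mathbb U,\mathbb Q)-D|=O\big(N^{-(s/r)\min(s_k,1)}\big).$$

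**Optimality.** The next result, proved in Section A.4, gives the corresponding lower bounds.

**Theorem 4.** *Assume A1–A3, with $A$ and $B$ sufficiently large. In each case below there is a $c>0$ such that the bound holds for all large $N$.*

*(a) Let $s_k\ge1$, and fix any $\mathbb Q$. Every estimator with budget $N$ satisfies*
$$\sup_{G\in\mathcal G}\mathbb E|\hat D-D|\ge cN^{-s/r-1/2}.$$
*Every deterministic estimator with budget $N$ satisfies $\sup_{G\in\mathcal G}|\hat D-D|\ge cN^{-s/r}$.*

*(b) Let $\nu<1$. If $\hat\mu\in\mathcal H_k$ is computed with budget $N$ and without using $\mathbb Q$, then the plug-in estimator $\hat D=\|\hat\mu-\mu_{\mathbb Q}\|_{\mathcal H_k}$ satisfies*
$$\sup_{G\in\mathcal G,\,\mathbb Q}\|\hat D-D\|_{\rm rms}\ge cN^{-s/r-1/2+(1-\nu)/r}.$$

*(c) Let $\mathcal X=\mathbb R$, let $\mathbb U$ be uniform on $(0,1)^r$, and let $k$ be Matérn with $s_k<1$. Every estimator with budget $N$ satisfies*
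$$\sup_{G\in\mathcal G,\,\mathbb Q}\mathbb E|\hat D-D|\ge cN^{-s/r-1/2+(1-s_k)/r}.$$

By part (a), **the minimax rate is $N^{-s/r-1/2}$** for the Gaussian kernel, for Matérn kernels with $s_k>1$, and for Sobolev kernels with $s_k>1+d/4$. It also shows that Theorem 3 is optimal among deterministic methods whenever $s_k\ge1$. Part (b) shows that for $\nu<1$, this minimax rate cannot be reached uniformly in $\mathbb Q$ by reweighting the simulated points independently of the data. Part (c) shows that the threshold $s_k=1$ in Theorem 2(b) cannot be lowered.

**Computational cost.** These rates count simulator runs only. For the cross estimator, the measure $\hat{\mathbb P}$ in $\hat{\mathbb P}_1$ and $\hat{\mathbb P}_2$ may be replaced by independent empirical measures of $N'$ surrogate draws. This adds an operator of trace $O(1/N')$ to the covariance of each embedding, so the proof of Theorem 2(a) still applies if $N'\ge N^{1+2s/r}$. For empirical $\mathbb Q$, the estimator is then a finite sum of kernel evaluations. This can be far more arithmetic than the optimally-weighted estimator needs, so the gain matters when simulation dominates the cost. We do not bound the arithmetic cost of the localised estimator.

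## 5 Conclusion

For the Gaussian kernel and for Matérn kernels with $s_k>1$, the optimal rate of MMD estimation depends only on the smoothness and input dimension of the simulator. The kernel can thus be chosen for its statistical properties without slowing convergence in the number of runs.

Some low-dimensional cases remain open. For $s_k=1$, and for non-Matérn kernels with $1<s_k\le1+d/4$, we reach the exact optimal rate only when $D\ge N^{-1/2}$. For Matérn kernels with $s_k<1$, our bounds match up to logarithms only when $s=1$. Adapting to unknown $s$ and reducing the arithmetic cost are natural next steps.

## A Proofs of Theoretical Results

Put $t=s_k$ for a Sobolev kernel and $t=d/2+2$ for the Gaussian kernel. Let $\nu=t-d/2$, $\gamma=\min(t,1)$ and $H^t=\mathcal W^{t,2}(\mathbb R^d)$. We use two standard facts.

- The Matérn kernel $\Psi(x-y)$ of order $\nu$ on $\mathbb R^d$ has Fourier transform $\hat\Psi(\xi)\propto(\lambda^2+|\xi|^2)^{-t}$ and RKHS $H^t$ (Wendland, 2005, Theorem 6.13 and Corollary 10.13). We give $H^t$ this RKHS norm.
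- There is a bounded linear map $\mathcal E:\mathcal H_k\to H^t$ with $\mathcal Ef=f$ on $\mathcal X$. For Sobolev kernels, this is the extension theorem for Lipschitz domains (Rychkov, 1999). For the Gaussian kernel, take the minimum-norm extension to its RKHS on $\mathbb R^d$, which embeds in $H^t$.

Constants $c,C>0$ may change from line to line. In Sections A.1–A.3 they do not depend on $N$, on $G\in\mathcal G$ or on $\mathbb Q$.

### A.1 Auxiliary results

The first lemma is a version of local polynomial reproduction (Wendland, 2005, Chapter 3).

**Lemma 1.** *For small $h$, the values of $G$ on any finite set with fill distance at most $h$ determine a measurable $\hat G:\mathcal U\to\mathcal X$ with $\sup|G-\hat G|\le Ch^s$.*

*Proof.* Fix $z_1,\dots,z_q\in\mathcal U$ at which interpolation by polynomials of degree at most $s-1$ is uniquely solvable. By continuity, there is an $\eta>0$ such that this remains true, with Lagrange polynomials uniformly bounded on $\mathcal U$, when each $z_i$ is moved by at most $\eta$.

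Let $h\le\eta$ and $u\in\mathcal U$. The map $H(v)=u+(h/\eta)(v-u)$ fixes $u$ and sends $\mathcal U$ into itself. For each $i$, select the design point nearest to $H(z_i)$, breaking ties by index. Its preimage under $H$ is within $\eta$ of $z_i$. Interpolation at the selected points is therefore uniquely solvable, with Lagrange weights at $u$ bounded by $C$.

Let $\tilde G(u)$ be the value at $u$ of the interpolant of $G$. The selected points lie within $Ch$ of $u$, where $G$ differs from its Taylor polynomial of degree $s-1$ at $u$ by at most $Ch^s$. Interpolation reproduces this polynomial, so $|\tilde G(u)-G(u)|\le Ch^s$.

If $\mathcal X=\mathbb R^d$, take $\hat G=\tilde G$. Otherwise take $\hat G=(1-h^s)\Pi\tilde G+h^sx_0$, where $x_0\in\mathcal X$ and $\Pi$ is the projection onto the closure of $\mathcal X$. ∎

The next lemma shows that functions in $H^t$ with $t\ge1$ are Lipschitz in mean square. It lets us avoid any density assumption on the surrogate.

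**Lemma 2.** *For $f\in H^t$ and $0<\epsilon\le1$, let $\mathrm{osc}_\epsilon f(x)=\sup_{|y-x|\le\epsilon}|f(y)-f(x)|$. If $\mathbb P$ has density at most $B$, then*
$$\|\mathrm{osc}_\epsilon f\|_{L^2(\mathbb P)}\le C\sqrt B\,\epsilon^\gamma\|f\|_{H^t}.$$

*Proof.* Convergence in $H^t$ implies uniform convergence, so we may take $f$ to be a Schwartz function. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on the unit ball, and let $g_x(z)=\chi(z)(f(x+\epsilon z)-f(x))$. Since $t>d/2$, we have $\mathrm{osc}_\epsilon f(x)\le C\|g_x\|_{H^t}$. Plancherel's theorem in $x$ gives
$$\int\|g_x\|_{H^t}^2\,\mathrm dx=C\int|\hat f(\xi)|^2\,\big\|z\mapsto\chi(z)(e^{\mathrm i\epsilon\xi\cdot z}-1)\big\|_{H^t}^2\,\mathrm d\xi.$$
If $|\epsilon\xi|\le1$, the inner norm is at most $C|\epsilon\xi|$, by differentiation. If $|\epsilon\xi|>1$, it is at most $C|\epsilon\xi|^t$, because modulation translates $\hat\chi$. In both cases it is at most $C\epsilon^\gamma(1+|\xi|)^t$. The density bound completes the proof. ∎

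**Lemma 3.** *The Matérn kernel has the representation (2). For $0\le j\le J$ and $\alpha\in\mathcal A_j$,*
$$\sup_x\sum_{\alpha'\in\mathcal A_j}W_{\alpha'}(x)\le C,\qquad\int W_\alpha\,\mathrm d\mathbb P\le C2^{-jd}.\tag{5}$$
*If $x,y\in[1-R,R-1]^d$ and $|x-y|\le\epsilon$, then*
$$W_\alpha(y)\le CW_\alpha(x),\qquad\|\Phi_\alpha(x)-\Phi_\alpha(y)\|\le C\epsilon\,2^{j(1-\nu)}W_\alpha(x).\tag{6}$$

*Proof.* Integrating $\Phi(x)\Phi(y)$ over $z$ gives $(\pi\rho^2)^{d/2}e^{-|x-y|^2/(4\rho^2)}$. Then (2) follows from the formula
$$\int_0^\infty\rho^{2\nu-1}e^{-\lambda^2\rho^2-a^2/(4\rho^2)}\,\mathrm d\rho=\Big(\frac a{2\lambda}\Big)^\nu\mathrm K_\nu(\lambda a)$$
for the modified Bessel function $\mathrm K_\nu$. The bounds (5) hold because $(1+|x|)^{-d-1}$ is integrable and has bounded lattice sums, and $\mathbb P$ has bounded density. The first bound in (6) follows from $2^j|x-y|\le2$.

For the second bound, let $g=e^{-|x-z|^2/(4\rho^2)}$. Then $\Phi(x)=g^2$ and $|\nabla_x\Phi(x)|\le Cg/\rho$. On a block with $j\ge1$, we have $\rho\le2^{1-j}$ and $|z-z_\alpha|\le\sqrt d\,2^{-j}$, so $g\le CW_\alpha(x)$.

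*Case $1\le j<J$.* On the block, $|\nabla_x\Phi|\le C2^jW_\alpha(x)$, and $\Lambda(\alpha)\le C2^{-2j\nu}$. Integrating along the segment from $x$ to $y$, on which $W_\alpha\le CW_\alpha(x)$, gives (6).

*Case $j=J$.* On the block, $\Phi(x)\le CW_\alpha(x)g$. Since $\int g^2\,\mathrm dz=C\rho^d$,
$$\|\Phi_\alpha(x)\|^2\le CW_\alpha(x)^2\int_0^{2^{1-J}}\rho^{2\nu-1}\,\mathrm d\rho\le C2^{-2J\nu}W_\alpha(x)^2.$$
The same holds at $y$, and $\epsilon2^J\ge1$.

*Case $j=0$.* On this block, either $\rho>1$ or $|x-z|\ge1$. Hence
$$\|\nabla_x\Phi_\alpha(x)\|^2\le C\int_0^\infty\rho^{2\nu-3}e^{-\lambda^2\rho^2}\big(\mathbf 1_{\rho>1}+e^{-1/(4\rho^2)}\big)\,\mathrm d\rho<\infty,$$
uniformly on $[1-R,R-1]^d$. So $\Phi_\alpha$ is Lipschitz there. ∎

**Lemma 4.** *Let $a,b>0$. If $\|\hat T-D^2\|_{\rm rms}\le aD+b^2$, then $\|\hat D-D\|_{\rm rms}\le a+\min(b,b^2/D)$.*

*Proof.* If $D\ge b$, use $|\hat D-D|\le|\hat T-D^2|/D$. If $D<b$, use $\mathbb E|\hat D-D|^2\le\mathbb E|\hat T-D^2|\le(a+b)^2$. ∎

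### A.2 Proofs of Theorem 2(a) and Theorem 3

Let $u\sim\mathbb U$, $X=G(u)$ and $\hat X=\hat G(u)$. By (1) and Lemma 2 applied to $\mathcal Ef$,
$$\|f(X)-f(\hat X)\|_{\rm rms}\le C\epsilon^\gamma\|f\|_{\mathcal H_k}\qquad\text{for all }f\in\mathcal H_k.\tag{7}$$
Taking the supremum over the unit ball gives $\mathrm{MMD}_k(\mathbb P,\hat{\mathbb P})\le C\epsilon^\gamma$. With the triangle inequality, this proves Theorem 3.

For Theorem 2(a), let $\Sigma$ be the covariance operator of $k(X,\cdot)-k(\hat X,\cdot)$, and let $v=\mu_{\mathbb P}-\mu_{\mathbb Q}$. The errors $e_i=\mu_{\hat{\mathbb P}_i}-\mu_{\mathbb P}$ are independent and centred, with covariance $\Sigma/n$. Since $\hat T_{\rm cr}-D^2=\langle v,e_1+e_2\rangle+\langle e_1,e_2\rangle$,
$$\mathbb E(\hat T_{\rm cr}-D^2)^2=\frac2n\langle v,\Sigma v\rangle+\frac1{n^2}\|\Sigma\|_{\rm HS}^2.\tag{8}$$
By (7), the first term is at most $Ca_N^2D^2$.

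For the second term, let $\zeta=\Psi(\cdot-X)-\Psi(\cdot-\hat X)\in H^t$, and let primes denote an independent copy. For $x\in\mathcal X$ we have $k(x,\cdot)=\mathcal E^*\Psi(\cdot-x)$. Thus $0\preceq\Sigma\preceq\mathcal E^*\,\mathbb E[\zeta\otimes\zeta]\,\mathcal E$, and
$$\|\Sigma\|_{\rm HS}\le C\|\mathbb E[\zeta\otimes\zeta]\|_{\rm HS}=C\|\langle\zeta,\zeta'\rangle\|_{\rm rms}.$$
Expanding the inner product over blocks and applying (6),
$$|\langle\zeta,\zeta'\rangle|\le C\epsilon^2\sum_{j=0}^J4^{j(1-\nu)}V_j,\qquad V_j=\sum_{\alpha\in\mathcal A_j}W_\alpha(X)W_\alpha(X').$$
By (5), $V_j\le C$ and $\mathbb EV_j\le C2^{-jd}$, so $\|V_j\|_{\rm rms}\le C2^{-jd/2}$. Since $2^J\asymp1/\epsilon$,
$$\frac1n\|\Sigma\|_{\rm HS}\le\frac{C\epsilon^2}N\sum_{j=0}^J4^{j(1+d/4-t)}\le Cb_N^2.$$

Now (8) and Lemma 4 bound the error of $\hat D_{\rm cr}$ by $C(a_N+\min(b_N,b_N^2/D))$. It remains to note that $a_N\le b_N$ and $b_N^2\le Ca_N/\sqrt N$. The latter holds because $t>d/2$ implies $\min(2t-d/2,2)>\gamma$. ∎

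### A.3 Proof of Theorem 2(b)

We first show that (4) estimates a sum of $K$ squared norms with only a logarithmic dependence on $K$.

**Lemma 5.** *Fix $j$ and use the notation of (4), with any real $n>0$. Suppose that $\|\beta^0_\alpha-\beta_\alpha\|\le\sigma/\sqrt K$ and $\|Y-\beta_\alpha\|\le\sigma/\sqrt K$ for every $\alpha\in\mathcal A_j$ and every probe $Y$ of $\alpha$. Then $\hat T_j$ uses at most $2(I+1)n$ probes, and*
$$\|\hat T_j-T_j\|_{\rm rms}\le C\big(\delta\sqrt{T_j}+\delta^2\big),\qquad\delta=(I+1)\sigma/\sqrt n,$$
*where $C$ is an absolute constant.*

*Proof.* The first sum in (4), which we call level $0$, uses $q_0m_0\le n$ probes. Level $i\ge1$ uses $q_i(m_i+m_{i-1})\le2n$ probes.

*A single block.* For independent centred Hilbert-space-valued variables of norm at most $b$, the mean of $m$ of them has norm above $xb/\sqrt m$ with probability at most $2e^{-x^2/2}$ (Pinelis, 1994, Theorem 3.5). Let $\Delta=\|\bar Y_{\alpha,i}-\beta_\alpha\|$. Since $\max(m_i,1)\ge n/(2q_i)$, we have $\sigma^2/(K\max(m_i,1))\le\tau_i^2$. Hence
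$$\Pr(\Delta>x\tau_i)\le2e^{-x^2/2}\qquad\text{for all }x\ge0.$$
This includes the case $m_i=0$, where $\Delta\le\tau_i$. Integrating the tail gives $\|\Delta\|_{\rm rms}\le2\tau_i$ and
$$\mathbb E(\Delta-L\tau_i)_+^4\le8\tau_i^4\int_0^\infty y^3e^{-(L+y)^2/2}\,\mathrm dy\le16\tau_i^4e^{-L^2/2}=4\tau_i^4/K^2.$$
By the definition of $Z_{\alpha,i}$,
$$\|\beta_\alpha\|-\Delta-L\tau_i\le\sqrt{Z_{\alpha,i}}\le\|\beta_\alpha\|+(\Delta-L\tau_i)_+.$$
Treating the cases $Z_{\alpha,i}\le\|\beta_\alpha\|^2$ and $Z_{\alpha,i}>\|\beta_\alpha\|^2$ separately, we get
$$\big|Z_{\alpha,i}-\|\beta_\alpha\|^2\big|\le2\|\beta_\alpha\|(\Delta+L\tau_i)+(\Delta-L\tau_i)_+^2.$$
As $L\ge1$, it follows that
$$\big\|Z_{\alpha,i}-\|\beta_\alpha\|^2\big\|_{\rm rms}\le6L\tau_i\|\beta_\alpha\|+2\tau_i^2/K.\tag{9}$$

*Bias.* The expectation of (4) telescopes to $\sum_\alpha\mathbb EZ_{\alpha,I}$. By (9), the Cauchy–Schwarz inequality and $K\tau_I^2=2\sigma^2/n$,
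$$|\mathbb E\hat T_j-T_j|\le6L\tau_I\sqrt{KT_j}+2\tau_I^2\le C\big(L\sigma\sqrt{T_j/n}+\sigma^2/n\big).$$

*Variance.* By (9), the variance of level $i\ge1$ is at most
$$\frac{4^iq_i}K\sum_\alpha\mathbb E(Z_{\alpha,i}-Z_{\alpha,i-1})^2\le C2^i\Big(L^2\tau_i^2T_j+\frac{\tau_i^4}K\Big)\le C\Big(\frac{L^2\sigma^2T_j}n+\frac{\sigma^4}{n^2}\Big).$$
Level $0$ has variance $\sum_\alpha\operatorname{Var}Z_{\alpha,0}$, which obeys the same bound. The $I+1$ levels are independent and $L^2=4(I+1)\log2$, so the claim follows. ∎

*Proof of Theorem 2(b).* For $\alpha\in\mathcal A_j$, (5) and (6) give $w_\alpha\le C\int W_\alpha\,\mathrm d\mathbb P\le C2^{-jd}$. Applying (6) with $x=\hat G(u)$ to (3), every probe satisfies
$$\|Y-\beta^0_\alpha\|\le C\epsilon\,2^{j(1-\nu-d)}\le C\epsilon\,2^{j(1-t)}/\sqrt{K_j}.$$
Taking expectations gives the same bound for $\|\beta_\alpha-\beta_\alpha^0\|$. So Lemma 5 applies with $\sigma_j=C_1\epsilon2^{j(1-t)}$ for a large enough constant $C_1$.

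Since $\log_2K_j+1\le C(j+1)$, the total number of probes is at most $Cc_1N\sum_j(j+1)^{-2}$. We choose $c_1$ so that this is at most $N/2$.

Lemma 5 bounds the error of $\hat T_j$ in terms of
$$\delta_j\le C(j+1)^{5/2}2^{j(1-t)}\epsilon/\sqrt N.$$
Put $\bar\delta^2=\sum_{j=0}^J\delta_j^2$. By the triangle and Cauchy–Schwarz inequalities, $\|\hat T_{\rm loc}-D^2\|_{\rm rms}\le C(\bar\delta D+\bar\delta^2)$. Lemma 4 then gives $\|\hat D_{\rm loc}-D\|_{\rm rms}\le C\bar\delta$.

If $t>1$, the series converges and $\bar\delta\le C\epsilon/\sqrt N$. If $t\le1$, then $\bar\delta\le C(J+1)^3\epsilon^t/\sqrt N$, with $J=O(\log N)$. ∎

### A.4 Proof of Theorem 4

We use Bakhvalov's random-sign perturbations, with a reflection argument to handle the nonlinearity of the MMD.

Divide a cube $S\subseteq\mathcal U$ into $m$ congruent cubes $S_i$ with side $h$ and centres $u_i$. Fix a nonzero smooth $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^r$, and let $\psi_i$ be its rescaled copy on $S_i$. By A1, $\int\psi_i\,\mathrm d\mathbb U\ge c_2h^r$ for some $c_2>0$. Given a generator $G_*$ with law $\mathbb P_*$ of bounded density, a coordinate vector $e_p$ and a small constant $\kappa>0$, define
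$$G_\omega=G_*+\epsilon\sum_{i=1}^m\omega_i\psi_ie_p,\qquad\omega\in\{-1,1\}^m,\qquad\epsilon=\kappa h^s.$$
The choices below will ensure that $G_\omega\in\mathcal G$.

Let $\mu_\omega$ be the embedding of $G_\omega\#\mathbb U$, and let $D_\omega=\|\mu_\omega-\mu_{\mathbb Q}\|$. The bumps have disjoint supports, so $\mu_\omega=\bar\mu+\sum_i\omega_i\xi_i$ for some $\bar\mu$, where $\langle f,\xi_i\rangle=\ell_i(f)$ and
$$\ell_i(f)=\frac12\int_{S_i}\big[f(G_*+\epsilon\psi_ie_p)-f(G_*-\epsilon\psi_ie_p)\big]\,\mathrm d\mathbb U.$$
Let $v_*=\mu_{\mathbb P_*}-\mu_{\mathbb Q}$, and let $\mathcal V$ be the convex hull of the vectors $\mu_\omega-\mu_{\mathbb Q}$. Lemma 2, applied under $\mathbb P_*$, gives
$$\sum_i|\ell_i(f)|\le C\epsilon^\gamma\|f\|_{H^t}\quad(f\in H^t),\qquad\|v-v_*\|_{\mathcal H_k}\le C\epsilon^\gamma\quad(v\in\mathcal V).\tag{10}$$

**Lemma 6.** *Suppose that $D_\omega\le\bar D$ for all $\omega$. Suppose also that $\sum_{i\in F}|\ell_i(v)|\ge\Gamma$ for all $v\in\mathcal V$ and all index sets $F$ with $|F|\ge m-N$. Then every estimator with budget $N$ has $\max_\omega\mathbb E|\hat D-D_\omega|\ge c\Gamma/(\bar D\sqrt m)$. Every deterministic one has $\max_\omega|\hat D-D_\omega|\ge\Gamma/\bar D$.*

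*Proof.* Draw $\omega$ uniformly. Each run depends on at most one sign, which we reveal to the estimator. Condition on the estimator's internal randomness and on the revealed signs. Then $\hat D$ is fixed, and the remaining signs are independent and uniform. They are indexed by a set $F$ with $|F|\ge m-N$.

Let $v\in\mathcal V$ be the conditional mean of $\mu_\omega-\mu_{\mathbb Q}$, and let $\omega^-$ be $\omega$ with the signs in $F$ reversed. Then $D_\omega^2-D_{\omega^-}^2=4\sum_{i\in F}\omega_i\ell_i(v)$, so
$$\frac{|\hat D-D_\omega|+|\hat D-D_{\omega^-}|}2\ge\frac1{\bar D}\Big|\sum_{i\in F}\omega_i\ell_i(v)\Big|.$$
By the Khintchine and Cauchy–Schwarz inequalities, the right side has conditional mean at least $c\Gamma/(\bar D\sqrt m)$. Since $\omega$ and $\omega^-$ have the same conditional law, the first claim follows. For the second, choose $\omega_i$ to match the sign of $\ell_i(v)$ for each $i\in F$. ∎

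**Proof of (a).** Here $\gamma=1$.

*Step 1: admissible generators.* Write $u=(u',u'')\in\mathbb R^d\times\mathbb R^{r-d}$, and fix a closed cube $S=S'\times S''\subset\mathcal U$. Choose $x_0\in\mathcal X$ and $c_0>0$ such that $x_0+c_0u'\in\mathcal X$ for all $u\in\mathcal U$. Consider generators
$$G(u)=x_0+c_0(u'+g(u)),\tag{11}$$
where $g$ is smooth, $\tfrac12$-Lipschitz and supported in the interior of $S$.

For each $u''$, the map $u'\mapsto u'+g(u',u'')$ is a diffeomorphism of $\mathbb R^d$. It has Jacobian determinant at least $2^{-d}$ and maps $S'$ onto itself. Hence $G$ takes values in $\mathcal X$, maps $S$ onto $V=x_0+c_0S'$, and has a law whose density is bounded independently of $g$.

*Step 2: the choice of $G_*$.* Let $\mathbb P_0$ and $\mathbb P_1$ be the laws given by $g=0$ and $g=\psi_0e_1$, where $\psi_0\ge0$ is a fixed nonzero $\tfrac14$-Lipschitz smooth bump inside $S$. These laws have different means. Gaussian and Sobolev kernels are characteristic, so
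$$\int(\mu_{\mathbb P_0}-\mu_{\mathbb P_1})\,\mathrm d(\mathbb P_0-\mathbb P_1)=\mathrm{MMD}_k^2(\mathbb P_0,\mathbb P_1)>0.$$
The measure $\mathbb P_0-\mathbb P_1$ is supported in $V$ and has total mass zero. Thus $\mu_{\mathbb P_0}-\mu_{\mathbb P_1}$ is not constant on $V$, and at least one of the two generators gives a $v_*$ that is not constant on $V$. Call it $G_*$.

Since $\mathcal Ev_*$ is continuous and lies in $H^1$, there is a coordinate $p$ with
$$\iota:=\int_S|(\partial_pv_*)(G_*(u))|\,\mathrm du\in(0,\infty).$$
For small $\kappa$ and $h\le1$, each $G_\omega$ has the form (11) and has uniformly bounded derivatives up to order $s$. So $G_\omega\in\mathcal G$ once $A$ and $B$ exceed constants independent of $h$ and $\mathbb Q$.

*Step 3: the hypothesis of Lemma 6.* Take $\varphi\in C_c^\infty(\mathbb R^d)$, independent of $h$, so close to $\mathcal Ev_*$ in $H^t$ that
$$\int_S|(\partial_p\varphi)\circ G_*|\,\mathrm du\ge\iota/2,\qquad\sum_i|\ell_i(\varphi-\mathcal Ev_*)|\le c_2\iota\epsilon/8.$$
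The second condition can be met by (10). Taylor's theorem gives
$$\ell_i(\varphi)=\epsilon\big(\partial_p\varphi(G_*(u_i))+O(h)\big)\int\psi_i\,\mathrm d\mathbb U.$$
If $F$ omits at most $\eta m$ indices, comparison with a Riemann sum yields
$$\sum_{i\in F}|\ell_i(\varphi)|\ge c_2\epsilon\big(\iota/2-C_\varphi(h+\eta)\big).$$
Also, (10) gives $\sum_i|\ell_i(v-v_*)|\le C\epsilon^2$ for $v\in\mathcal V$. For a small fixed $\eta$ and all small $h$, we conclude that $\sum_{i\in F}|\ell_i(v)|\ge c_2\iota\epsilon/8$.

Let $m$ be the smallest $r$-th power of an integer with $\eta m\ge N$, so that $h\asymp N^{-1/r}$. Since $k$ is bounded, Lemma 6 applies with $\bar D=C$ and $\Gamma\asymp N^{-s/r}$. This proves both bounds. ∎

**Proof of (b).** Use the same family, with $G_*$ given by $g=0$, with $p=1$, and with $2N\le m\le CN$. On $S_i$, the vectors $(G_\omega(u)-G_*(u_i))/h$ lie in a fixed ball. Take $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi(x)=x_1$ on this ball, and let
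$$f_i(x)=h^\nu\varphi\big((x-G_*(u_i))/h\big).$$
By scaling, $\|f_i\|_{H^t}\le Ch^{\nu+d/2-t}=C$, so the restriction of $f_i$ to $\mathcal X$ has bounded norm in $\mathcal H_k$. Also $\ell_i(f_i)=\epsilon h^{\nu-1}\int\psi_i\,\mathrm d\mathbb U$. Therefore $\|\xi_i\|\ge c\epsilon h^{r+\nu-1}$.

Conditioning as in Lemma 6, the mean of $\|\hat\mu-\mu_\omega\|^2$ is at least
$$\sum_{i\in F}\|\xi_i\|^2\ge ch^{r+2(s+\nu-1)}.$$
Hence some $\omega$ has $\mathbb E\|\hat\mu-\mu_\omega\|^2\ge cN^{-1-2(s+\nu-1)/r}$. For $G=G_\omega$ and $\mathbb Q=G_\omega\#\mathbb U$, the error $|\hat D-D|$ equals $\|\hat\mu-\mu_\omega\|$. ∎

**Proof of (c).** Here $\gamma=t\in(1/2,1)$. Take $S=(0,1)^r$, let $G_*$ be the first coordinate, and choose $8N\le m\le CN$. Let $\psi$ be supported where the first coordinate is below $1/8$. For small $\kappa\le1/24$, the laws of the $G_\omega$ have density at most $2$, so $G_\omega\in\mathcal G$.

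Let $\mathbb Q$ have density $1-\sin(2\pi x/h)$ on $(0,1)$. Then $v_*=\Psi*g$, where $g(x)=\mathbf 1_{(0,1)}(x)\sin(2\pi x/h)$. We have $\|g\|_{L^2}\le1$. We also have $\|g\|_{H^{-1}}\le Ch$, since $g$ has an antiderivative that is supported in $[0,1]$ and bounded by $h$. Interpolation gives $\|v_*\|\le C\|g\|_{H^{-t}}\le Ch^t$. By (10), $D_\omega\le Ch^t$.

Next,
$$v_*'(x)=\frac{2\pi}h\hat\Psi\Big(\frac{2\pi}h\Big)\cos\Big(\frac{2\pi x}h\Big)-\int_{\mathbb R\setminus(0,1)}\Psi'(x-y)\sin\Big(\frac{2\pi y}h\Big)\,\mathrm dy,\qquad x\in[\tfrac14,\tfrac34].$$
Away from zero, $\Psi$ is smooth with exponentially decaying derivatives, so integration by parts shows that the last term is $O(h)$. The coefficient of the cosine is of order $h^{2t-1}$, which dominates $h$.

For small $h$, at least $m/4$ cubes $S_i$ have first coordinate in $[1/3,2/3]$. On the support of their bumps, the cosine is at least $1/2$ throughout $[G_*-\epsilon,G_*+\epsilon]$. Each such cube thus has $\ell_i(v_*)\ge c\epsilon h^{2t-1}/m$. By (10), whenever $|F|\ge m-N$ and $v\in\mathcal V$,
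$$\sum_{i\in F}|\ell_i(v)|\ge c\epsilon h^{2t-1}-C\epsilon^{2t}\ge(c-C\kappa^{2t-1})\,\epsilon h^{2t-1},$$
with $c$ and $C$ independent of $\kappa$. For small $\kappa$, Lemma 6 gives an error of at least $c\epsilon h^{t-1}/\sqrt m\asymp N^{-s/r-1/2+(1-t)/r}$. ∎
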